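# Supporting Sets and Training Length for Tables Generated by Monotone Boolean Functions with a Margin

Claude

*Autonomous unpublished manuscript*

Rows are drawn uniformly from the $n$-dimensional Boolean cube and classified by an unknown monotone function. Only the rows at Hamming distance at least $\varphi\ge1$ from its boundary have to be recognized. Put $d=\sqrt n/\varphi$. For a fixed, sufficiently small error and for $d$ above an absolute constant, we prove two results. The least size of the supporting sets of an estimate calculating algorithm has order exactly $d$. The least training length, over all algorithms, lies between $n^{cd/\log d}$ and $(2\varphi)^{Cd}$. Thus polynomial tables suffice precisely when the margin has order $\sqrt n$ or more. The logarithms of the two length bounds have the same order when $\varphi$ or $d$ is bounded, and differ by at most a logarithmic factor otherwise. The upper bound comes from an approximate subadditivity of metric entropy, taken on a logarithmic scale, over blocks of variables.

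*AMS Subj. Classification:* 68Q32, 62H30, 06E30, 41A46

*Key Words:* pattern recognition, monotone Boolean function, margin, metric entropy

## 1. Description of the model

Let $E_n=\{0,1\}^n$, with Hamming distance $\rho$ and uniform measure $\mu$. Let $f$ be a monotone Boolean function and $D_i=f^{-1}(i)$. For an integer $\varphi\ge0$, the *margin*, let $D_i^\varphi$ consist of the points whose ball of radius $\varphi$ lies in $D_i$. The two classes are $K_1=D_1^\varphi$ and $K_2=D_0^\varphi$, and their elements are the *admissible rows*. These are the classes considered in [1].

Given a training table $T$, the estimate calculating algorithm $A(k,\varepsilon,\delta_1,\delta_2)$ of Zhuravlev [3] computes
$$\Gamma_i(x)=\sum_{S\in T\cap K_i}\ \sum_{\lambda=0}^{\varepsilon}\binom{n-\rho(S,x)}{k-\lambda}\binom{\rho(S,x)}{\lambda},\qquad i=1,2 .$$
It chooses the class with the larger estimate if the difference of the estimates is at least $\delta_1>0$ and the share of the larger one is at least $\delta_2$. Otherwise it refuses. The inner sum counts the *supporting sets* of $k$ features on which $S$ and $x$ differ in at most $\varepsilon$ places. Hence $\Gamma_1-\Gamma_2$ is a polynomial in $x$ of degree at most $k$.

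The accuracy of these algorithms on tables generated by monotone functions was studied by Terenkov [2] and Todorova [1]. The criterion in [1] concerns faultless recognition for every pair of tables. For the majority function it requires $\varphi\approx n/4$, and then only an exponentially small part of the cube is admissible. We ask what a smaller margin gives when the table is random and a small error is allowed.

We draw $m$ independent uniform rows and discard the inadmissible ones. The rest, with their classes, form the training table. A *rule* is a map $\gamma:E_n\to\{1,-1,0\}$, where $0$ means refusal. Its *error* is
$$\mu\{x\in K_1:\gamma(x)\ne1\}+\mu\{x\in K_2:\gamma(x)\neq-1\}.$$
We study two quantities.

* $k(n,\varphi,\alpha)$ is the least $k$ such that, for every monotone $f$, some algorithm $A(k,\varepsilon,\delta_1,\delta_2)$ with some table of admissible rows has error at most $\alpha$. Rows may be repeated, and the classes need not be equally represented.
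* $m(n,\varphi,\alpha)$ is the least $m$ such that some procedure, of any kind, produces from the random table a rule with expected error at most $\alpha$ for every monotone $f$.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *There are absolute constants $\alpha_0,d_0>0$ such that, if $\varphi\ge1$, $d=\sqrt n/\varphi\ge d_0$ and $0<\alpha\le\alpha_0$, then*
$$cd\le k(n,\varphi,\alpha)\le\lceil 4d/\alpha\rceil .$$
*The lower bound holds for all rules that are signs of polynomials of degree at most $k$.*

**Theorem 2.** *Under the same assumptions,*
$$n^{cd/\log d}\le m(n,\varphi,\alpha)\le(2\varphi)^{Cd/\alpha^2}.$$
*The lower bound holds even if the procedure chooses its rows adaptively.*

Since $d\le\sqrt n$, the left side is at least $e^{cd}$. So for fixed $\alpha$, the quantity $\log m$ equals $\sqrt n/\varphi$ up to a factor $O(\log 2\varphi)$.

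Without a margin and for fixed small error, Bshouty and Tamon [4] proved the upper bound $n^{O(\sqrt n)}$, and the lower bound is $2^{\Omega(\sqrt n)}$ [5, 6]. For functions of total influence $I$, Friedgut's method [7] gives an exponent of order $I^2$; see also Biau [8]. For Boolean functions, [9] reduces it to $I\log I$. A margin $\varphi\le\sqrt n$ does not force the influence below order $\sqrt n$, as majority shows, so these results do not use it. We know of no earlier bounds for monotone functions that depend on the margin in this range.

We use standard Fourier notation [10]. Norms and inner products are taken with respect to the uniform measure, and $\|\cdot\|$ is the $L^2$ norm. Put
$$\partial_ig(x)=\tfrac12\bigl(g(x)-g(x\oplus e_i)\bigr),\qquad I_1(g)=\sum_i\|\partial_ig\|_1,\qquad I_2(g)=\sum_i\|\partial_ig\|^2=\sum_U|U|\,\hat g(U)^2 .$$
If $|g|\le1$, the hypercontractive inequality [10, Ch. 9] gives
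$$\sum_U3^{-|U|}\hat g(U)^2\le\|g\|_{4/3}^2\le\|g\|_1^{3/2}.\tag{1}$$

## 2. A sufficient size of the supporting sets

As is usual in distance-based classification [11], we replace $f$ by a truncated signed distance.

**Lemma 1.** *For every monotone $f$ and $\varphi\ge1$ there is $g:E_n\to[-1,1]$, equal to $1$ on $K_1$ and to $-1$ on $K_2$, with $I_1(g)\le\sqrt n$ and $I_2(g)\le d$.*

*Proof.* We may assume that $f$ is not constant. Let $g$ be $(\rho(x,D_0)-\rho(x,D_1))/\varphi$, truncated to $[-1,1]$. It has the required values, and $|\partial_ig|\le1/\varphi$. Since $D_0$ is closed downwards and $D_1$ upwards, $g$ is monotone. Therefore $I_1(g)=\sum_i|\hat g(\{i\})|\le\sqrt n$, and $I_2(g)\le I_1(g)/\varphi\le d$. ■

*Proof of the upper bound in Theorem 1.* Take $k=\min\{n,\lceil4d/\alpha\rceil\}$ and the algorithm $A(k,0,1,\frac12)$. Start with the empty table and inspect the random rows in turn. Add an admissible row to the table only if the current table fails to recognize it. This is the potential function method [12], and we follow its analysis in [13].

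Let $R$ be a random $k$-set of features. Then
$$\binom{n-\rho(S,x)}{k}\Big/\binom nk=\mathbf P(S\text{ and }x\text{ agree on }R)=\psi(S)\cdot\psi(x),$$
where $\psi(x)=(\sqrt{\lambda_U}\,\chi_U(x))_{|U|\le k}$ is a unit vector and $\lambda_U=2^{-k}\mathbf P(U\subseteq R)$. Each $\lambda_U$ is at least $1/N$, where $N=2^k\binom nk$.

Let $P$ be the part of $g$ of degree at most $k$. Then $P=w\cdot\psi$ with $|w|^2\le N$, and $\|g-P\|^2\le\alpha/4$.

Suppose that $M$ of the $m$ rows are added. Let $v=\sum g(S)\psi(S)$, summed over the added rows. Each addition increases $|v|^2$ by at most $1$, so
$$M-\sqrt M\Bigl(\sum_{\text{all }m\text{ rows}}(g(S)-P(S))^2\Bigr)^{1/2}\le w\cdot v\le\sqrt{NM}.$$
Hence $\mathbf EM\le2N+m\alpha/2$. But $\mathbf EM$ is the sum of the expected errors after $0,1,\dots,m-1$ rows. If $m\ge4N/\alpha$, stopping at a uniformly random time therefore gives expected error at most $\alpha$. ■

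This argument is valid for all $\varphi\ge1$ and uses $n^{O(k)}/\alpha$ rows. The next section replaces the base $n$ by $2\varphi$.

## 3. Structure of the functions with small influences

**Theorem 3.** *Let $d,\Lambda\ge1$ and $0<\alpha\le1$. Let $\mathcal G$ be the set of all $g:E_n\to[-1,1]$ with $I_2(g)\le d$ and $I_1(g)\le\Lambda d$. There is $\mathcal N\subseteq\mathcal G$ such that every $g\in\mathcal G$ has some $g'\in\mathcal N$ with $\|g-g'\|^2\le\alpha$, and*
$$\log|\mathcal N|\le(2\Lambda)^{Cd/\alpha^2}\log 2n .$$

If the variables are treated block by block at a single accuracy, the errors of the blocks accumulate. We avoid this by summing the errors over all description lengths and showing that this sum is almost subadditive.

A *dictionary of level* $j\ge0$ is a set of at most $2^{2^j}$ *templates*. A template is a function of at most $2^j$ Boolean arguments with values in $[-1,1]$. An *instance* of the dictionary is obtained by substituting distinct variables for the arguments of a template.

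Let $F:\{0,1\}^V\to[-1,1]$ be a random function with finitely many possible values. Let $e_j(F)$ be the least value of $\mathbf E\|F-G\|^2$, where $G$ is determined by $F$ and is always an instance of one fixed dictionary of level $j$. The minimum exists by compactness. The numbers $e_j(F)$ are at most $1$, do not increase, and vanish for large $j$. Put
$$\mathcal E(F)=\sum_{j\ge0}e_j(F).$$
For $B\subseteq V$, let $F_B$ be the random function obtained by fixing the variables outside $B$ uniformly and independently of $F$.

Let $V$ be the disjoint union of $X$ and $Z$, and write its points as $(x,z)$. We first record a sampling estimate, of the kind used in matrix approximation [14]. For a finite set $\mathcal K$ of functions $\{0,1\}^X\to[-1,1]$ and points $x^1,\dots,x^\ell$, put
$$\operatorname{dev}Q=\mathbf E_z\max_{\kappa\in\mathcal K}\Bigl|\frac1\ell\sum_i\kappa(x^i)Q(x^i,z)-\mathbf E_x\,\kappa(x)Q(x,z)\Bigr| .$$
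This is a seminorm, invariant under translations of $z$.

**Lemma 2.** *If $|Q|\le1$ and the points $x^i$ are independent and uniform, then*
$$\mathbf E\operatorname{dev}Q\le\sqrt{2\log(2|\mathcal K|)/\ell}.\tag{2}$$
*If $P(\cdot,z)$ lies in the convex hull of $\mathcal K$ for every $z$, then for all $Q,Q'$ and all points $x^i$,*
$$|\langle P,Q-Q'\rangle|\le\operatorname{dev}Q+\operatorname{dev}Q'+\max_i\|Q(x^i,\cdot)-Q'(x^i,\cdot)\|.\tag{3}$$

*Proof.* For each $z$, (2) is the maximal form of Hoeffding's inequality [15, Ch. 2]. For (3), replace the mean over $x$ by the mean over the points $x^i$ in both $\langle P,Q\rangle$ and $\langle P,Q'\rangle$, and use $|P|\le1$. ■

**Lemma 3.** *If $\Sigma=\mathcal E(F_X)+\mathcal E(F_Z)$, then $\mathcal E(F)\le\Sigma+C\log(2+\Sigma)$.*

*Proof.* Fix optimal dictionaries of all levels for $F_X$ and $F_Z$. They give random functions $P_a,Q_b$ on $\{0,1\}^V$, determined by $F$, with
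$$\mathbf E\|F-P_a\|^2=e_a(F_X),\qquad\mathbf E\|F-Q_b\|^2=e_b(F_Z).$$
Each $P_a(\cdot,z)$ is an instance of the dictionary of level $a$ for $F_X$. Each $Q_b(x,\cdot)$ is an instance of the dictionary of level $b$ for $F_Z$.

Let $\Omega$ be the set of values of $F$, and put $\eta_j=(j+2)^{-3}$. We shall construct increasing orthogonal projections $R_0,R_1,\dots$ of $L^2(\Omega\times\{0,1\}^V)$ with two properties:

(i) $R_jF$ is always an instance of one dictionary of level at most $\lambda(j)=j+C\log(j+2)$;

(ii) $|\mathbf E\langle P_a,Q_b-R_jQ_b\rangle|\le\eta_j$ whenever $a+b\le j$.

For $J\subseteq V$, let $M_J$ be the operator that averages over the variables outside $J$. Every $(M_JP_a)(\cdot,z)$ lies in the convex hull of a set $\mathcal K_a$ with
$$|\mathcal K_a|\le(2|J|+2)^{2^a}.\tag{4}$$
An element of $\mathcal K_a$ is specified by choosing a template and then either assigning each argument to a variable of $J\cap X$ or averaging over it. The symmetric statement holds for $(M_JQ_b)(x,\cdot)$.

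*Step 1: choice of variables.* Fix a value of $F$. We construct sets $\varnothing=J_{-1}\subseteq J_0\subseteq J_1\subseteq\cdots$ such that, for an absolute constant $C_1$,
$$|J_j\setminus J_{j-1}|\le2^j(j+2)^{C_1},\qquad|\langle P_a-M_{J_j}P_a,Q_b\rangle|\le\eta_j/2\quad(a+b\le j).\tag{5}$$

Given $J_{j-1}$, start from $J=V$ and write $|J\setminus J_{j-1}|=2^jt$. While $t>(j+2)^{C_1}$, we shrink $J$ as follows. Note that $|J|\le2^{j+1}t$. By symmetry, assume that at least half of $J\setminus J_{j-1}$ lies in $Z$.

For each pair $(a,b)$ with $a+b\le j$, put $P=M_JP_a$ and $Q=M_{J\cup X}Q_b$. Then $\langle P,Q\rangle=\langle M_JP_a,Q_b\rangle$. By (2) and (4), there are $\ell=\lfloor2^at/(4(j+1)^2)\rfloor$ points $x^i$ for which
$$\operatorname{dev}Q\le C\sqrt{(j+2)^3(\log t)/t}.$$
Each $Q(x^i,\cdot)$ depends on at most $2^b$ variables, and we mark them. Over all pairs, at most $2^jt/4$ variables are marked.

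Obtain $J'$ from $J$ by deleting the unmarked variables of $Z\setminus J_{j-1}$. This multiplies $t$ by at most $3/4$. The function $Q'=M_{J'\cup X}Q_b$ agrees with $Q$ at the points $x^i$. It is also an average of $z$-translates of $Q$, so $\operatorname{dev}Q'\le\operatorname{dev}Q$. By (3),
$$|\langle M_JP_a,Q_b\rangle-\langle M_{J'}P_a,Q_b\rangle|=|\langle P,Q-Q'\rangle|\le2\operatorname{dev}Q .$$

Since $t$ decreases geometrically, all these changes sum to at most $C(j+2)^{3/2-C_1/3}$. This is at most $\eta_j/2$ if $C_1$ is large. The final set $J$ is $J_j$, and (5) follows.

*Step 2: choice of templates.* For every value of $F$, list $J_j$ in an order that extends the list of $J_{j-1}$. For a random function $G$, let $G^\circ$ be $M_{J_j}G$, regarded as a function of the positions in this list.

We construct successively finer partitions $\mathcal U_j$ of $\Omega$, starting from the trivial partition $\mathcal U_{-1}$. First divide each cell of $\mathcal U_{j-1}$ according to the length of the list and the set of positions occupied by $X$. On each resulting cell, the sets $\mathcal K_a$, written in terms of positions, are not random.

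For each such cell and each pair $(a,b)$ with $a+b\le j$, (2) provides at most $2^a(j+2)^C$ points $x^i$ for which the conditional mean of $\operatorname{dev}Q_b^\circ$ is at most $\eta_j/8$.

A convex combination of vectors of norm at most $1$ is within $h^{-1/2}$ of an average of $h$ of them. This is Maurey's observation [16], proved by sampling the $h$ vectors independently. By (4), each $Q_b^\circ(x^i,\cdot)$ can therefore be specified to within $\eta_j/8$ using $2^b(j+2)^C$ bits. Divide the cells according to all these specifications, and call the result $\mathcal U_j$. By induction, $\log_2|\mathcal U_j|\le2^j(j+2)^C$.

Let $R_jG$ be $\mathbf E[G^\circ\mid\mathcal U_j]$, evaluated at the listed variables. This is conditional expectation given the cell and the sequence of values of the listed variables. Hence the $R_j$ are increasing orthogonal projections. Property (i) holds, with the templates $\mathbf E[F^\circ\mid\mathcal U_j]$.

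Put $\bar Q=\mathbf E[Q_b^\circ\mid\mathcal U_j]$. By convexity, $\mathbf E\operatorname{dev}\bar Q\le\eta_j/8$ and $\|Q_b^\circ(x^i,\cdot)-\bar Q(x^i,\cdot)\|\le\eta_j/4$. Thus (3) gives $|\mathbf E\langle P_a^\circ,Q_b^\circ-\bar Q\rangle|\le\eta_j/2$. Together with (5), this proves (ii).

*Step 3: summation.* Let $\Delta_j=R_{j+1}-R_j$. These projections are mutually orthogonal. If $a+b=j$, then (ii) gives $|\mathbf E\langle\Delta_jP_a,\Delta_jQ_b\rangle|\le2\eta_j$. In any Hilbert space,
$$\|u\|^2=\|u-p\|^2+\|u-q\|^2+2\langle p,q\rangle-\|u-p-q\|^2 .$$
Consequently
$$\mathbf E\|\Delta_jF\|^2\le\mathbf E\|\Delta_j(F-P_a)\|^2+\mathbf E\|\Delta_j(F-Q_{j-a})\|^2+4\eta_j .$$
Summing over $0\le a\le j$ and over $j$, and using Bessel's inequality, we get
$$\sum_j(j+1)\,\mathbf E\|\Delta_jF\|^2\le\Sigma+C .$$

For large $a$ we have $P_a=Q_a=F$, so (ii) shows that $R_jF\to F$. The left side above is therefore $\sum_j\mathbf E\|F-R_jF\|^2$.

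Let $\zeta\ge0$ be an integer random variable with $\mathbf P(\zeta>j)=\mathbf E\|F-R_jF\|^2$. Then $\mathbf E\zeta\le\Sigma+C$, and (i) gives $e_i(F)\le\mathbf P(\lambda(\zeta)>i)$. Since $\lambda$ is increasing and concave,
$$\mathcal E(F)\le1+\mathbf E\lambda(\zeta)\le1+\lambda(\Sigma+C).\qquad■$$

For a single block, Friedgut's argument [7] is enough.

**Lemma 4.** *For every $\Lambda\ge1$,*
$$\mathcal E(F)\le C\log(2\Lambda)\;\mathbf E\Bigl[1+\frac{I_1(F)}\Lambda+\sum_U|U|^2\hat F(U)^2\Bigr].$$

*Proof.* Fix $r\ge0$ and put $N=\lceil6^r\Lambda\rceil^3$. Let $J$ consist of the $N$ variables with the largest $\|\partial_iF\|_1$, or of all variables if there are fewer. For $i\notin J$ we have $\|\partial_iF\|_1\le I_1(F)/N$. Applying (1) to these $\partial_iF$, and using $\min\{1,y\}\le y^{2/3}$, we get
$$\sum_{|U|\le r,\ U\not\subseteq J}\hat F(U)^2\le\min\{1,\,3^rI_1(F)^{3/2}N^{-1/2}\}\le2^{-r}I_1(F)/\Lambda .$$

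The unit ball of the polynomials of degree at most $r$ in $|J|$ variables has a $2^{-r}$-net with at most $(3\cdot2^r)^{(N+1)^r}$ elements. Truncating them to $[-1,1]$ does not increase their distances from $F$. This gives a dictionary of level $K(r+1)^2$, where $K=\lceil C\log2\Lambda\rceil$. Hence
$$e_{K(r+1)^2}(F)\le4^{-r}+\mathbf E\Bigl[2^{-r}I_1(F)/\Lambda+\sum_{|U|>r}\hat F(U)^2\Bigr].$$
Insert this into $\mathcal E(F)\le K+K\sum_{r\ge0}(2r+3)\,e_{K(r+1)^2}(F)$. ■

*Proof of Theorem 3.* Let $\mathcal N$ be a maximal subset of $\mathcal G$ whose pairwise distances exceed $\sqrt\alpha$, and let $G$ be uniform on $\mathcal N$. Put $\tau=\alpha/(100d)$ and $\hat F(U)=e^{-\tau|U|}\hat G(U)$. Since $F$ is an average of translates of $G$, we have $|F|\le1$ and $I_1(F)\le\Lambda d$. Also
$$\|F-G\|^2\le\tau d=\alpha/100,\qquad\sum_U|U|^2\hat F(U)^2\le d/\tau .$$

Let $L$ be a power of two with $d\le L<2d$. Assign the variables independently and uniformly to blocks $B_1,\dots,B_L$. The mean of $\sum_l|U\cap B_l|^2$ is at most $|U|+|U|^2/L$. Moreover,
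$$\mathbf E\widehat{F_B}(W)^2=\sum_{U\cap B=W}\mathbf E\hat F(U)^2,\qquad\sum_l\mathbf EI_1(F_{B_l})=\mathbf EI_1(F).$$
By Lemma 4, some partition therefore satisfies $\sum_l\mathcal E(F_{B_l})\le Cd\log(2\Lambda)/\alpha$.

Join the blocks in pairs repeatedly. Let $y_t$ be the average of $\mathcal E(F_B)$ over the blocks $B$ present after $t$ rounds. Lemma 3 and concavity give
$$y_{t+1}\le2y_t+C\log(2+2y_t).$$
It follows first that $1+y_t\le C^t(1+y_0)$. Substituting this into the logarithm, we get
$$2^{-t}y_t\le y_0+C\sum_{i\ge0}2^{-i}\bigl(i+\log(2+y_0)\bigr)\le C(1+y_0).$$
Thus $\mathcal E(F)\le Cd\log(2\Lambda)/\alpha$.

Since $e_j(F)\le\mathcal E(F)/(j+1)$, some $j\le Cd\log(2\Lambda)/\alpha^2$ has $e_j(F)\le\alpha/200$. By Markov's inequality, at least half of the elements of $\mathcal N$ are within $\sqrt\alpha/5$ of an instance of the corresponding dictionary. Different elements require different instances, and there are at most $(2n)^{2^j}$ instances. ■

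*Proof of the upper bound in Theorem 2.* Apply Theorem 3 with $\Lambda=\varphi$ and accuracy $\alpha/2$. The function $g$ of Lemma 1 belongs to $\mathcal G$, and the rule $\operatorname{sign}g'$ has error at most $\|g-g'\|^2$. So some $g'\in\mathcal N$ gives error at most $\alpha/2$.

Choose the $g'\in\mathcal N$ that makes the fewest mistakes on the table. By the maximal Hoeffding inequality, its expected error is at most $\alpha/2+2\sqrt{2\log(2|\mathcal N|)/m}$. Since $(2\varphi)^d\ge\varphi d=\sqrt n$, the factors $\log2n$ and $\alpha^{-2}$ in the resulting value of $m$ are absorbed by increasing $C$. ■

## 4. Structure of the hard tables

We use random blocks of variables as addresses, as in Talagrand's random disjunctive forms [17]. At each address we place a Gaussian polynomial. To create a margin, the polynomial must first be made Lipschitz.

For $1\le r\le s$ and independent standard Gaussian variables $\xi_U$, put
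$$p(y)=\binom sr^{-1/2}\sum_{|U|=r}\xi_U\chi_U(y),\qquad y\in E_s .\tag{6}$$
Each $p(y)$ is standard Gaussian. The covariance operator of $p$ in $L^2(E_s)$ has norm $\binom sr^{-1}$.

**Lemma 5.** *Let $\sigma>0$ and $\beta=s/(8r\sigma^2)$. There is a function $h$, determined by $p$, such that for all $y,y'$,*
$$|h(y)-h(y')|\le\rho(y,y'),\qquad\mathbf E\bigl(h(y)-\sigma p(y)\bigr)^2\le44\,r\sigma^2e^{-\beta}.$$

*Proof.* The function $\tilde h(y)=\min_{y'}(\sigma p(y')+\rho(y,y'))$ is $1$-Lipschitz. The law of $p$ is translation invariant, so $\mathbf E\tilde h(y)$ does not depend on $y$. Put $h=\tilde h-\mathbf E\tilde h$.

Fix $y$, and let $t^*$ be its distance from a minimizer $y'$. If $\rho(y,y')=t$, then $p(y)-p(y')$ has variance at most $4rt/s$. Hence $\sigma(p(y)-p(y'))\ge t$ with probability at most $e^{-\beta t}$. With $t_0=2se^{1-\beta}$, we obtain for $t\ge1$
$$\mathbf P(t^*=t)\le\binom ste^{-\beta t}\le\Bigl(\frac{t_0}{2t}\Bigr)^t .$$
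Therefore
$$\mathbf Et^*\le t_0+\sum_{t>t_0}t\Bigl(\frac{t_0}{2t}\Bigr)^t\le2t_0 .$$

The variable $h(y)-\sigma p(y)$ has mean zero and is a Lipschitz function of $\xi$. Almost everywhere, its squared gradient is at most $4\sigma^2rt^*/s$. The Gaussian Poincaré inequality $\operatorname{Var}\Phi\le\mathbf E|\nabla\Phi|^2$ [15, Ch. 3] bounds its variance by $16e\,r\sigma^2e^{-\beta}$. ■

From now on $d$ is sufficiently large. Put
$$u=\lfloor\sqrt n\rfloor,\qquad s=8\varphi u,\qquad b=s/2+u .$$
Then $s/n$ and $\varphi/u$ are small. Write $|x_B|$ for the number of ones of $x$ in $B$. Given $s$-element sets of variables $B_1,\dots,B_M$, let
$$A_l=\{x:\ b\le|x_{B_l}|<b+\varphi,\quad|x_{B_{l'}}|<b-5\varphi\ \text{ for all }l'\ne l\}.$$
These sets are disjoint, and Hoeffding's inequality gives
$$\mu(A_l)\le e^{-2u^2/s}\le e^{-d/5}.\tag{7}$$

**Lemma 6.** *The number $M$ and the sets $B_l$ can be chosen so that $a=\mu(\bigcup_lA_l)$ is at least an absolute constant $a_0>0$.*

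*Proof.* Rows of weight $w\in[n/2,(n+u)/2]$ have total measure at least $c$. For such a row $x$ and a uniformly random $s$-set $B$, put $\pi_w(j)=\mathbf P(|x_B|=j)$. The ratio
$$\frac{\pi_w(j+1)}{\pi_w(j)}=\frac{s-j}{j+1}\cdot\frac{w-j}{n-w-s+j+1}$$
decreases in $j$. For $|j-b|\le5\varphi$, its first factor lies in $[e^{-C/\varphi},e^{-c/\varphi}]$ and its second in $[1-C/u,1]$. Hence
$$\mathbf P(|x_B|\ge b-5\varphi)\le C\varphi\,\pi_w(b),\qquad\mathbf P(b\le|x_B|<b+\varphi)\ge c\varphi\,\pi_w(b).$$
Furthermore,
$$\frac{\pi_{w+1}(b)}{\pi_w(b)}=\frac{1-(s-b)/(n-w)}{1-b/(w+1)}=1+O(1/u).$$

So for all these weights, both probabilities lie between $cq$ and $Cq$ for a single number $q$. Hoeffding's inequality for sampling without replacement, applied at $w=\lceil n/2\rceil$, gives $q\le Ce^{-cd}$.

Take $M=\lfloor1/(2Cq)\rfloor$ independent random sets. Each row under consideration belongs to $\bigcup_lA_l$ with probability at least $Mcq(1-MCq)$, which is bounded below by an absolute constant. Averaging over the rows proves the lemma. ■

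Fix these sets and put $\alpha_0=a_0/50$. Take $\sigma=600\varphi$ and $r=\lfloor c_1d/\log d\rfloor$, where the absolute constant $c_1$ is so small that $\beta\ge2\log d$. Let $p_1,\dots,p_M$ be independent copies of (6). Let $h_l$ be the corresponding functions of Lemma 5, truncated to $[-3\varphi,3\varphi]$. Define
$$H(x)=\max_l\bigl(|x_{B_l}|+h_l(x_{B_l})\bigr),\qquad f(x)=1\iff H(x)\ge b .$$
Changing a zero of $x$ to one increases $H$ by an amount between $0$ and $2$. In particular, $f$ is monotone.

Put $p^*(x)=p_l(x_{B_l})$ on $A_l$, and $p^*(x)=0$ outside $\bigcup_lA_l$. Call $x\in A_l$ *regular* if $h_l(x_{B_l})=3\varphi\operatorname{sign}p^*(x)$. This holds whenever $|p^*(x)|\ge1/100$ and the deviation in Lemma 5 is at most $\sigma/200$. By Chebyshev's inequality, each $x\in A_l$ is irregular with probability at most $1/100+C/d\le1/50$.

At a regular row, $H(x)\ge b+3\varphi$ if $p^*(x)>0$, and $H(x)<b-2\varphi$ if $p^*(x)<0$. Thus a regular row is admissible, and its class is given by the sign of $p^*(x)$.

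Let $\gamma$ be any random rule whose expected error, averaged also over $f$, is at most $\alpha_0$. Then $\gamma\ne\operatorname{sign}p^*$ on a subset of $\bigcup_lA_l$ of expected measure at most $a/25$. By the Cauchy–Schwarz inequality,
$$\mathbf E\langle\gamma,p^*\rangle\ge a\sqrt{2/\pi}-2\sqrt a\sqrt{a/25}\ge a_0/3 .\tag{8}$$
We compare this with a standard information bound.

**Lemma 7.** *Let $p$ be a centered Gaussian vector in a Euclidean space, with covariance operator of norm at most $\lambda$. Let $\gamma$ be a random vector with $\|\gamma\|\le1$ that takes at most $N$ values. Then $\mathbf E\langle\gamma,p\rangle\le\sqrt{2\lambda\log N}$.*

*Proof.* The variable $\langle\gamma,p\rangle$ is at most the maximum of $N$ centered Gaussian variables, each of variance at most $\lambda$. ■

*Proof of the lower bound in Theorem 2.* The covariance operator of $p^*$ is block diagonal with respect to the sets $A_l$. The norm of a block is at most $\binom sr^{-1}$, and also at most its trace $\mu(A_l)$. Since $\binom sr\ge(s/r)^r\ge\varphi^r$, (7) shows that the norm $\lambda$ of the whole operator satisfies
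$$\log(1/\lambda)\ge\max\{d/5,\ r\log\varphi\}\ge cd\,\frac{\log(d\varphi)}{\log d}\ge cd\,\frac{\log n}{\log d}.$$

Condition on the random rows and on the internal randomness of the procedure. Both are independent of $p^*$. Each row is in $K_1$, in $K_2$, or inadmissible, so the procedure has at most $3^m$ possible outputs. The same is true if it chooses the rows adaptively.

Lemma 7 and (8) now give $a_0/3\le\sqrt{2\lambda m\log3}$, that is, $m\ge c/\lambda$. The constant factor is absorbed when $d_0$ is large. ■

*Proof of the lower bound in Theorem 1.* Suppose that every monotone $f$ has a rule $\gamma_f$ of error at most $\alpha_0$ that is the sign of a polynomial of degree at most $k$. We restrict these rules to a random cube of dimension $v=\lceil d\rceil$.

Define $\Psi:E_v\to E_n$ by $\Psi(y)_i=y_{j(i)}\oplus\omega_i$, where all $j(i)\in\{1,\dots,v\}$ and $\omega_i\in\{0,1\}$ are independent and uniform. Each $\Psi(y)$ is uniform, so (8) gives
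$$\mathbf E\langle\gamma_f\circ\Psi,\ p^*\circ\Psi\rangle\ge a_0/3 .$$

Fix $\Psi$. Then $\gamma_f\circ\Psi$ is the sign of a polynomial of degree at most $k$ on $E_v$. These polynomials form a space of dimension $W=\sum_{i\le k}\binom vi$. An arrangement of $N$ hyperplanes in $\mathbb R^W$ has at most $\sum_{i\le W}2^i\binom Ni\le(2N+1)^W$ faces. Hence $\gamma_f\circ\Psi$ takes at most $e^{(v+2)W}$ values.

The covariance norm $\lambda_\Psi$ of $p^*\circ\Psi$ is at most $\max_l\nu_l$, where $\nu_l$ is the fraction of $E_v$ mapped into $A_l$. For given $y,y'$, the coordinate pairs of $\Psi(y)$ and $\Psi(y')$ are independent, with correlation $\theta=1-2\rho(y,y')/v$. For random $y,y'$, we have $|\theta|\le1/3$ except with probability $2e^{-v/18}$. When $|\theta|\le1/3$, (1) bounds the probability that both images lie in $A_l$ by $\mu(A_l)^{3/2}$. By (7),
$$\mathbf E\lambda_\Psi^2\le\mathbf E\sum_l\nu_l^2\le2e^{-v/18}+e^{-d/10}\le3e^{-d/18}.$$

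Lemma 7 now gives
$$a_0/3\le\sqrt{2(v+2)W}\,\bigl(3e^{-d/18}\bigr)^{1/4}.$$
Thus $\sum_{i\le k}\binom vi\ge e^{cv}$, which forces $k\ge cd$. ■

## 5. Concluding remarks

Fix $\alpha\le\alpha_0$. The length $m(n,\varphi,\alpha)$ is polynomial in $n$ if and only if $\varphi=\Omega(\sqrt n)$. Necessity follows from Theorem 2. Sufficiency follows from Section 2, where it is attained in polynomial time by an estimate calculating algorithm. For the procedure of Section 3 we bound only the number of rows, not the running time.

For $\varphi=1$, the function of Lemma 1 equals $2f-1$ on the whole cube. So the upper bound for $\varphi=1$ also holds when all rows must be recognized. At this end of the range it gives $2^{O(\sqrt n)}$ rows, in place of the $n^{O(\sqrt n)}$ of [4].

Monotonicity is responsible for a square root in the exponent. For arbitrary Boolean functions, the construction of Lemma 1 gives only $I_2(g)\le d^2$. Lemmas 5 and 7, with $s=n$, $r=\lfloor cd^2/\log d\rfloor$ and $f$ the indicator of $h>0$, show that $\exp(cd^2/\log d)$ rows are then necessary.

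The order $d\log\Lambda$ of the exponent in Theorem 3 is exact when $\alpha$ is a small constant, $\Lambda\ge2$ and $n\ge\Lambda^2d$. To see this, take (6) with $r=\lfloor d\rfloor$ and $s=\lfloor\Lambda^2d\rfloor$. Truncate $p$ to $[-1,1]$ and divide by $\max\{1,\|p\|\}$. The resulting $g$ has $I_2(g)\le d$, $I_1(g)\le\sqrt{sd}\le\Lambda d$ and $\mathbf E\langle g,p\rangle\ge c$. Lemma 7, applied to the nearest element of $\mathcal N$, gives $\log|\mathcal N|\ge c\binom sr\ge c\Lambda^{d/2}$.

We have not determined the exact order of $\log m$ when both $\varphi$ and $d$ grow. There the logarithms of the bounds in Theorem 2 differ by a factor of order $\min\{\log d,\log2\varphi\}$. Since Theorem 3 is sharp, a smaller net would have to use more about the margin than the two influence bounds of Lemma 1.
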